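# The worst case of spectral bounds for unconstrained (−1,1)-quadratic optimization under optimal diagonal perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

For the problem

$$(QP)\quad \min\{x^tQx \mid x\in\{-1,1\}^n\},$$

Ben-Ameur and Neto gave a lower bound built from the eigenvalues of $Q$ and from the distances between $\{-1,1\}^n$ and subspaces spanned by eigenvectors. We study this bound with all distances computed exactly and with the supremum taken over all perturbations of the diagonal. When values are measured from the mean $\operatorname{tr}Q$ of the objective, its worst-case ratio is $\ln n\pm O(\ln\ln n)$. The proof constructs instances on which no perturbation closes more than a fraction $O(1/\ln n)$ of the semidefinite gap. For the maximum cut problem with nonnegative weights, with values measured from half of the total weight, the ratio is $\Theta(\ln n)$. In contrast, the optimized bound is exact on bipartite instances. On negative semidefinite instances its worst-case ratio, measured from zero, is strictly below $\pi/2$.

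*Keywords:* Unconstrained quadratic programming; Spectral bounds; Semidefinite programming; Maximum cut problem

## 1. Introduction

Let $Q$ be a real symmetric matrix of order $n$, and consider

$$(QP)\quad Z^*(Q)=\min\{x^tQx\mid x\in\{-1,1\}^n\}.$$

Adding a diagonal matrix $D$ to $Q$ adds $\operatorname{tr}D$ to every objective value, but it changes the spectrum. Optimizing the smallest-eigenvalue bound over $D$ gives the value of the semidefinite relaxation (Poljak and Rendl, 1995; Goemans and Williamson, 1995):

$$Z_{\rm sdp}(Q)=\max_D\{n\lambda_1(Q+D)-\operatorname{tr}D\}=\min\{\operatorname{tr}QX\mid X\succeq0,\ X_{vv}=1\ \forall v\}.$$

Ben-Ameur and Neto (2008, 2010) use the whole spectrum. Let $M$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Let $d_j$ be the Euclidean distance from $\{-1,1\}^n$ to $Lin(v_1,\dots,v_j)$. They prove

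$$Z^*(M)\ge B(M):=n\lambda_1+\sum_{j=1}^{n-1}d_j^2(\lambda_{j+1}-\lambda_j).\tag{1}$$

The most that (1) can give for $Q$ is therefore

$$Z_{\rm sp}(Q)=\sup_D\{B(Q+D)-\operatorname{tr}D\},\qquad Z_{\rm sdp}\le Z_{\rm sp}\le Z^*.$$

This value dominates every truncation of (1), including the one-distance bound of Malik et al. (2006). Related estimates of the semidefinite gap appear in Halikias et al. (2007), Sun et al. (2012) and Xia et al. (2012).

To compare bounds independently of the diagonal, we measure them from the mean of the objective:

$$g=\operatorname{tr}Q-Z^*,\qquad g_{\rm sp}=\operatorname{tr}Q-Z_{\rm sp},\qquad g_{\rm sdp}=\operatorname{tr}Q-Z_{\rm sdp}.$$

The ratio $g_{\rm sdp}/g$ is $O(\ln n)$ (Charikar and Wirth, 2004), and this order is attained (Alon et al., 2006; see also Arora et al., 2005; Khot and O'Donnell, 2009). We know of no published worst-case analysis of $g_{\rm sp}$. Hardness of approximation does not provide one, because the distances $d_j$ are themselves NP-hard to compute. Our main result is the following.

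**Theorem 1.1.** *For every large $n$ there is a rational, symmetric, nondiagonal matrix $Q$ of order $n$ such that*

$$g_{\rm sp}(Q)\ge\big(1-O(1/\ln n)\big)\,g_{\rm sdp}(Q),\qquad g_{\rm sp}(Q)\ge\big(\ln n-O(\ln\ln n)\big)\,g(Q).$$

*Conversely, every symmetric matrix of large order $n$ satisfies $g_{\rm sp}\le g_{\rm sdp}\le(\ln n+O(\ln\ln n))\,g$.*

If $Q$ is a weighted adjacency matrix, the maximum cut exceeds half of the total weight by $g(Q)/4$. The optimized spectral bound estimates this surplus by $g_{\rm sp}(Q)/4$.

**Theorem 1.2.** *For every large $n$ there is a graph on $n$ vertices with nonnegative weights, not all zero, whose adjacency matrix satisfies $g_{\rm sp}\ge(1-o(1))\,g_{\rm sdp}$ and $g_{\rm sp}\ge(\frac1{23}-o(1))(\ln n)\,g$.*

A semidefinite gap does not in itself give such examples. On two classical classes of instances, the worst case of the spectral bound is strictly better than that of the relaxation.

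**Theorem 1.3.** *(i) If the nonzero off-diagonal entries of $Q$ form a bipartite graph, then $Z_{\rm sp}=Z^*$. (ii) If $Q\preceq0$, then*

$$|Z_{\rm sp}|\le|Z^*|+100\sqrt{|Z^*|\,|\operatorname{tr}Q|}\quad\text{and}\quad|Z_{\rm sp}|\le(\pi/2-10^{-11})\,|Z^*|.$$

For the relaxation, the worst-case ratios on these classes are Grothendieck's constant and $\pi/2$ (Nesterov, 1998; Alon and Naor, 2006).

Like the example of Khot and O'Donnell (2009), our instances reward a low-dimensional space of linear functions and penalize departures from it. The new feature is two families of eigenvectors. The first consists of $(-1,1)$-vectors with eigenvalue zero. The second belongs to the smallest eigenvalue, and its members agree with $(-1,1)$-vectors on almost all coordinates. Each distance in (1) is minimized separately, so the two families can serve for different parts of the spectrum. The difficulty is to show that this remains possible for every $D$, however large.

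We use the following notation. For $x,y\in\mathbb C^n$, put $\langle x,y\rangle=x^ty/n$, without conjugation, $|x|_2=\langle\bar x,x\rangle^{1/2}$ and $|x|_\infty=\max_v|x_v|$. Products and quotients of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the trace norm $\|\cdot\|_*$. Implied constants are absolute unless stated otherwise.

Section 2 derives constraints on any perturbation that gives a good bound. Sections 3, 4 and 5 prove the three theorems in turn, and Section 6 concludes.

## 2. Spectral bounds and diagonal perturbations

### 2.1. An integral form of the bound

By multilinearity, every symmetric matrix $K$ satisfies

$$g(K)=\max_{x\in[-1,1]^n}\Big(-\sum_{u\ne v}K_{uv}x_ux_v\Big).$$

Thus $g$ is nonnegative, subadditive, positively homogeneous and independent of the diagonal. Also $g(K)\le2n\|K\|$ and

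$$x^tKx\ge-g(K)-\|K\|_*\qquad\text{for }x\in[-1,1]^n.\tag{2}$$

Given a partition of the indices, $g(K)$ is at least the sum of the values of $g$ on the diagonal blocks. To see this, multiply optimal vectors for the blocks by independent random signs. Equality holds if $K$ is block diagonal.

Put $\Phi(M)=\operatorname{tr}M-B(M)$, so that $g_{\rm sp}(Q)=\inf_D\Phi(Q+D)$. Let $P_{>\lambda}(M)$ be the spectral projection for the eigenvalues greater than $\lambda$.

**Proposition 2.1.** *We have $\Phi(M)=\int_{\mathbb R}g(P_{>\lambda}(M))\,d\lambda$. If $f$ is differentiable and $0\le f'\le1$, then*

$$g(f(M))+g(M-f(M))\le\Phi(M).$$

**Proof.** Let $P_j$ project onto $Lin(v_{j+1},\dots,v_n)$. Then $d_j^2=\operatorname{tr}P_j-g(P_j)$, and for any function $f$,

$$f(M)=f(\lambda_1)I+\sum_j\big(f(\lambda_{j+1})-f(\lambda_j)\big)P_j.$$

Taking traces with $f(\lambda)=\lambda$ gives $\Phi(M)=\sum_j(\lambda_{j+1}-\lambda_j)g(P_j)$, which is the integral. For the inequality, expand $f(M)$ and $M-f(M)$ in this way and use subadditivity. All coefficients of the $P_j$ are nonnegative. □

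In particular, $\Phi$ is positively homogeneous and is unchanged by adding a multiple of $I$. Padding $Q$ with zero rows and columns changes none of $g$, $g_{\rm sp}$ and $g_{\rm sdp}$.

### 2.2. Perturbations that give a good bound

Fix $Q$ and $D$, and let $M=Q+D$. For $\eta>0$, with $i^2=-1$, define

$$R_\eta=(M-i\eta I)^{-1},\qquad R^0_\eta=(D-i\eta I)^{-1},\qquad\Delta_\eta=\eta^2(R_\eta-R^0_\eta).$$

Let $\phi_\eta$ be the vector with entries $1/(1+iD_{vv}/\eta)$, so that $R^0_\eta=(i/\eta)Diag(\phi_\eta)$. Write

$$\mu_\eta=\langle\mathbf 1,\phi_\eta\rangle,\qquad\operatorname{Var}\phi_\eta=|\phi_\eta-\mu_\eta\mathbf 1|_2^2.$$

We also use the function $h_\eta(\lambda)=\eta\arctan(\lambda/\eta)$, for which

$$h_\eta(M)=\eta\int_\eta^\infty\operatorname{Re}R_s\,ds.\tag{3}$$

The index $\eta$ is dropped when it is clear.

**Proposition 2.2.** *Let $Q=\Lambda P+A$, where $\Lambda\ge1$, $\|A\|\le1$, and $P$ is an orthogonal projection with $|Py|_\infty\le\nu|y|_\infty$ for all $y$, where $\nu\ge1$. Suppose that $\|Q\|_*\le n$ and $\Phi(M)\le n$. Then for all $\eta\ge1$ and all $w\in[-1,1]^n$ with $Pw=0$,*

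$$|\langle w,\Delta_\eta w\rangle|=O(1),\qquad|P(\phi_\eta w)|_2^2=O(\Lambda^{-1/2}+\nu/\eta).$$

**Proof.** For $\zeta\in\{\pm1,\pm i\}$ put

$$f_\zeta(\lambda)=\frac12\Big(h_\eta(\lambda)+\operatorname{Re}\frac{\zeta\eta^2}{\lambda-i\eta}\Big),\qquad K_\zeta=f_\zeta(M)-f_\zeta(D).$$

Then $0\le f_\zeta'\le1$ and $\|K_\zeta\|\le3\eta$. Moreover $\operatorname{Re}\Delta=K_1-K_{-1}$ and $\operatorname{Im}\Delta=K_{-i}-K_i$.

Let $K$ be any of the $K_\zeta$. The identity $R_s-R_s^0=-R_s^0QR_s$ gives $\|R_s-R_s^0\|_*\le n/s^2$, so $\|K\|_*\le n$ by (3). Proposition 2.1 gives $g(K)\le n$ and $g(Q-K)\le n$. Applying (2) to $K$ and to $Q-K$, we get

$$-3\le\langle x,Kx\rangle\le3+\langle x,Qx\rangle\qquad\text{for }x\in[-1,1]^n.\tag{4}$$

Hence $|\langle w,Kw\rangle|\le4$, which proves the first assertion.

For $y\in[-1,1]^n$, take $x=(w\pm y)/2$ in (4). This gives

$$2|\langle y,Kw\rangle|\le16+\langle y,Ky\rangle.$$

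Now let $y$ be any nonzero real vector. Apply this inequality to $y/(\sqrt\Lambda|y|_\infty)$ and to $y/(|y|_\infty+\sqrt\eta|y|_2)$. The last term is at most $5$ in the first case, by (4), and at most $3$ in the second, since $\|K\|\le3\eta$. Separating real and imaginary parts, we obtain for all $y\in\mathbb C^n$

$$|\langle y,\Delta w\rangle|=O\Big(\min\big\{\sqrt\Lambda\,|y|_\infty,\ |y|_\infty+\sqrt\eta\,|y|_2\big\}\Big).\tag{5}$$

The resolvent identity also gives $(I+R^0Q)(R-R^0)=-R^0QR^0$, that is,

$$Diag(\phi)\,Q\,Diag(\phi)=\Delta+(i/\eta)\,Diag(\phi)\,Q\Delta.$$

Apply both sides to $w$ and pair them with $y=\bar\phi w/\phi$, which satisfies $|y|_\infty\le1$:

$$\langle\bar\phi w,Q(\phi w)\rangle=\langle y,\Delta w\rangle+\frac{i\Lambda}\eta\langle P(\bar\phi w),\Delta w\rangle+\frac i\eta\langle A(\bar\phi w),\Delta w\rangle.$$

Let $\delta=|P(\phi w)|_2$. The left side is real and at least $\Lambda\delta^2-1$. The last term has modulus at most $2$, since $\|\Delta\|\le2\eta$. Bounding the other two terms by (5), we get

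$$\Lambda\delta^2=O\Big(\sqrt\Lambda+\frac\Lambda\eta(\nu+\sqrt\eta\,\delta)\Big).$$

Solving this quadratic inequality for $\delta$ gives the second assertion. □

**Proposition 2.3.** *Suppose that $0$ is a median of the diagonal entries of $D$, and that $\operatorname{Var}\phi_\eta\le\varepsilon<1/8$ for all $\eta\ge\eta_0$. Then $|\mathbf 1-\phi_\eta|_2^2\le4\varepsilon$ for all $\eta\ge\eta_0$.*

**Proof.** Let $\theta=|\mathbf 1-\phi|_2^2$. Each entry satisfies $\operatorname{Re}\phi_v=|\phi_v|^2=1-|1-\phi_v|^2$. Therefore

$$\operatorname{Var}\phi=\theta(1-\theta)-(\operatorname{Im}\mu)^2.$$

Zero is a median of $\operatorname{Im}\phi$, and a mean lies within one standard deviation of any median. So $(\operatorname{Im}\mu)^2\le\varepsilon$ and $\theta(1-\theta)\le2\varepsilon<1/4$. Since $\theta$ is continuous in $\eta$ and tends to $0$ as $\eta\to\infty$, we have $\theta<1/2$ for all $\eta\ge\eta_0$. Hence $\theta\le4\varepsilon$. □

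## 3. Comparison with the semidefinite relaxation

### 3.1. The instances

Let $p$ be a large integer, and let $k$ be the power of two with $4\ln^2p\le k<8\ln^2p$. Put

$$m=4k^9p,\qquad n=km^2.$$

Then $\ln n=2\ln p+O(\ln\ln n)$ and $k=\Theta(\ln^2n)$, and $m$ exceeds any fixed power of $k$. The ratio between consecutive values of $n$ is bounded. By padding, it suffices to treat these orders.

**Proposition 3.1.** *There are rational orthogonal matrices $O_1,\dots,O_p$ of order $k$ and a number $T>0$ with $T^2=\ln n-O(\ln\ln n)$ such that $\max_jb^tO_j\mathbf 1\ge T\|b\|$ for all $b\in\mathbb R^k$.*

**Proof.** Let $r=(2\ln p-4\ln k)^{1/2}$, so that $r^4\le k$. Choose $\xi_1,\dots,\xi_p$ independently and uniformly on the sphere of radius $\sqrt k$. For a unit vector $b$, the density of $b^t\xi_j$ is $c_k(1-s^2/k)^{(k-3)/2}$, where $c_k\to(2\pi)^{-1/2}$. On $[r,r+1/r]$ this density is $\Omega(e^{-r^2/2})=\Omega(k^2/p)$. Hence

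$$\Pr\big(\max_jb^t\xi_j<r\big)\le\exp(-\Omega(k^2/r)).$$

The unit sphere has a $(1/k)$-net with at most $(3k)^k$ points. By the union bound, some choice of the $\xi_j$ gives a maximum of at least $r$ at every net point, and so at least $r-k^{-1/2}$ at every unit vector. Rational matrices are dense in the orthogonal group. We may thus choose $O_j$ with $\|O_j\mathbf 1-\xi_j\|\le k^{-1/2}$ and take $T=r-2k^{-1/2}$. □

We next use the standard four-wise independent family obtained from BCH codes (Alon et al., 1986). Let $\mathcal L$ be the list of the $4k^2$ vectors

$$\big((-1)^{\operatorname{Tr}(sa+s'a^3)}\big)_{a\in\mathbb F_{2k}}\in\{-1,1\}^{2k},\qquad s,s'\in\mathbb F_{2k},$$

where $\operatorname{Tr}$ is the trace onto $\mathbb F_2$. The list contains $\mathbf 1$. Every product of two or of four distinct coordinates has mean zero on $\mathcal L$. For four coordinates, this follows from the identity $a^3+b^3+c^3+(a+b+c)^3=(a+b)(b+c)(c+a)$ in characteristic two.

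Take $k^7p$ copies of $\mathcal L$. For $j\le p$, apply $O_j$ to the last $k$ coordinates of every vector in the $j$th copy. Call the resulting $m$ vectors *labels*. Divide $\{1,\dots,n\}$ into $m$ *blocks* of size $km$, one for each label.

For $1\le a\le2k$, let $w_a\in\mathbb R^n$ be equal on each block to the $a$th coordinate of its label. Define $x_a\in\{-1,1\}^n$ in the same way from the vectors before the $O_j$ were applied. Each copy of $\mathcal L$, transformed or not, has second moment matrix $I$. So the $w_a$ are orthonormal for $\langle\cdot,\cdot\rangle$. Also

$$w_a=x_a\ \ (a\le k),\qquad\sum_{a>k}w_a^2=k\mathbf 1,\qquad\frac1k\sum_{a>k}|w_a-x_a|_2^2\le4k^{-7}.\tag{6}$$

Let $P_F$ and $P_E$ be the orthogonal projections onto $F=Lin(w_1,\dots,w_{2k})$ and $E=Lin(w_{k+1},\dots,w_{2k})$. Let $\Pi$ average a vector over each block. Then $P=\Pi-P_F$ is an orthogonal projection. Our instance is the rational matrix

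$$Q=mP-P_E.\tag{7}$$

It satisfies $\lambda_1(Q)=-1$ and $0\le\operatorname{tr}Q\le\|Q\|_*\le m^2=n/k$.

**Proposition 3.2.** *The following hold.*

*(i) $T|P_Ey|_2\le|y|_\infty\le\sqrt{2k}\,|y|_2$ for all $y\in F$.*

*(ii) If $\psi\in\mathbb C^n$ has mean zero, then $\sum_{a,b}|\langle\psi,w_aw_b\rangle|^2\le4|\psi|_2^2$.*

*(iii) $g(Q)\le n\big(\frac1{T^2-1}+\frac1k\big)$ and $g_{\rm sdp}(Q)\le n(1+\frac1k)$.*

**Proof.** (i) Every label has norm $\sqrt{2k}$, which gives the upper bound. Let $(b',b'')\in\mathbb R^k\times\mathbb R^k$ be the coefficients of $y$. Changing the sign of $y$ if necessary, assume $\mathbf 1^tb'\ge0$. By Proposition 3.1, $y$ is at least $T\|b''\|$ on some block with label $(\mathbf 1,O_j\mathbf 1)$.

(ii) The vectors $x_ax_b$ with $a<b$ are orthonormal, and $x_a^2=\mathbf 1$. By Bessel's inequality, the matrix $(\langle\psi,x_ax_b\rangle)$ has Frobenius norm at most $\sqrt2|\psi|_2$. At each index, the matrix $(w_aw_b-x_ax_b)_{a,b}$ has Frobenius norm at most $4k$, and it vanishes outside a fraction $k^{-7}$ of the indices. Hence $(\langle\psi,w_aw_b\rangle)$ has Frobenius norm at most $(\sqrt2+4k^{-5/2})|\psi|_2\le2|\psi|_2$.

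(iii) Let $x\in\{-1,1\}^n$ and $\beta=|P_Ex|_2$. The vector $Px=\Pi x-P_Fx$ is constant on blocks. By (i), its absolute value is at least $T\beta-1$ on one of them. Thus

$$-\langle x,Qx\rangle=\beta^2-m|Px|_2^2\le\beta^2-\max(T\beta-1,0)^2\le\frac1{T^2-1}.$$

Adding $\operatorname{tr}Q/n$ gives the first bound. The second follows from $\lambda_1(Q)=-1$. □

### 3.2. A lower bound for all perturbations

**Proposition 3.3.** *For the matrix (7) and every diagonal matrix $D$,*

$$\Phi(Q+D)\ge\big(1-O(k^{-1/2})\big)\,n.$$

**Proof.** Let $M=Q+D$. We may assume that $\Phi(M)\le n$ and, after adding a multiple of $I$, that $0$ is a median of the diagonal of $D$. Proposition 2.2 applies with $\Lambda=m$ and $\nu=1+\sqrt{2k}$. So there is an absolute constant $C$ such that

$$|P(\phi_\eta w)|_2^2\le\delta_\eta^2:=C\big(m^{-1/2}+\sqrt k/\eta\big)\tag{8}$$

whenever $\eta\ge1$, $w\in[-1,1]^n$ and $Pw=0$.

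*Step 1: most entries of $D$ are small.* Put $\psi=\Pi\phi-\mu\mathbf 1$. For $a\le k$ we have $P(\phi w_a)=(I-P_F)(\psi w_a)$. Since $w_a$ is a $(-1,1)$-vector,

$$|P(\phi w_a)|_2^2=|\psi|_2^2-\sum_b|\langle\psi,w_aw_b\rangle|^2.$$

Average over $a\le k$. By (8) and Proposition 3.2(ii), $(1-4/k)|\psi|_2^2\le\delta^2$, so

$$|\psi|_2^2\le2\delta^2.\tag{9}$$

Next let $y$ be the real or the imaginary part of $\phi-\Pi\phi$. Each part of $\phi$ takes values in an interval of length one, so $|y|_\infty\le1$. Let $s$ be constant on blocks, with independent uniform signs as values. Then $P(sy)=0$, and the corresponding part of $P(\phi sy)$ is $(I-P_F)(s\,\Pi(y^2))$. Since $\sum_aw_a^2=2k\mathbf 1$, its expected squared norm is

$$(1-2k/m)\,|\Pi(y^2)|_2^2\ge\tfrac12|y|_2^4.$$

By (8), $|y|_2^2\le\sqrt2\,\delta$. Together with (9), this gives $\operatorname{Var}\phi\le2\delta^2+3\delta$, which is $O(1/k)$ for all $\eta\ge k^3$. Proposition 2.3 yields

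$$\mu_\eta=1+O(k^{-1/2})\qquad\text{for }\eta\ge k^3.\tag{10}$$

*Step 2: comparing the two families of eigenvectors.* Let $W$ have columns $w_a/\sqrt n$, so that $W^tW=I$. For a matrix $Y$ of order $2k$, put

$$\ell(Y)=\frac1k\Big(\sum_{a>k}Y_{aa}-\sum_{a\le k}Y_{aa}\Big).$$

Then $\ell(I)=0$ and $|\ell(Y)|\le\|Y\|_*/k$. If $K$ is block diagonal, $\langle w_a,Kw_a\rangle$ is a linear combination of the values of $w_a^2$ on the blocks, with coefficients independent of $a$. Hence, by (6),

$$\ell(W^tKW)=0\qquad\text{for every block diagonal }K.\tag{11}$$

We shall also use the expansion

$$\ell\big((zI+Y)^{-1}\big)=-z^{-2}\Big(\ell(Y)+O\Big(\frac{\|Y\|_F^2}{k|z|}\Big)\Big)\qquad\text{for }|z|>2\|Y\|.\tag{12}$$

It follows from $(zI+Y)^{-1}=z^{-1}I-z^{-2}Y+z^{-2}Y(zI+Y)^{-1}Y$.

The real and imaginary parts of $W^t\Delta_\eta W$ are symmetric. By Propositions 2.2 and 3.2(i), their quadratic forms are $O(k)$ on unit vectors. Thus

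$$\|W^t\Delta_\eta W\|=O(k)\qquad\text{for }\eta\ge1.\tag{13}$$

Put $S_\eta=W^tR_\eta W$, and let $k^3\le\eta\le k^5$. With $\sigma=\eta/(i\mu)$ we have $S=\sigma^{-1}(I+X)$, where

$$\mu X=\big(\langle\psi,w_aw_b\rangle\big)_{a,b}-(i/\eta)\,W^t\Delta W.$$

By (9), (10), (13) and Proposition 3.2(ii),

$$\|X\|_F^2=O\big(\sqrt k/\eta+k^3/\eta^2\big)=O\big(\sqrt k/\eta\big).$$

So $S$ is invertible, and $S^{-1}=\sigma I+H$ with $\|H\|_F^2=O(\eta\sqrt k)$.

Let $I_E$ be the diagonal matrix with $k$ zeros followed by $k$ ones, so that $\ell(I_E)=1$. Then

$$M=(D+m\Pi)-W(mI+I_E)W^t.$$

Put $\Gamma=W^t(D+m\Pi-i\eta I)^{-1}W$. The resolvent identity gives $S=\Gamma+\Gamma(mI+I_E)S$. Since $S$ is invertible, so is $\Gamma$, and

$$\Gamma^{-1}=S^{-1}+mI+I_E=(\sigma+m)I+H+I_E.$$

The matrix $D+m\Pi$ is block diagonal, so $\ell(\Gamma)=0$ by (11). Applying (12) with $z=\sigma+m$ and $Y=H+I_E$, we deduce

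$$\ell(H)=-1+O(\eta/m).$$

Now apply (12) with $z=\sigma$ and $Y=H$, and use (10):

$$\ell(S_\eta)=-\eta^{-2}\big(1+O(k^{-1/2})\big)\qquad\text{for }k^3\le\eta\le k^5.$$

For $\eta>k^5$, (11) and (13) give $\ell(S_\eta)=\eta^{-2}\ell(W^t\Delta_\eta W)=O(k/\eta^2)$. Let $f=h_{k^3}$. Inserting these two estimates in (3), we obtain

$$\ell(W^tf(M)W)=-1+O(k^{-1/2}).\tag{14}$$

*Step 3: evaluating the bound.* Let $b\le k<a$. Both $x_a$ and $w_b$ are $(-1,1)$-vectors, and $w_b^tMw_b=\operatorname{tr}D$. By Proposition 2.1,

$$\begin{aligned}\Phi(M)&\ge\big[\operatorname{tr}f(M)-x_a^tf(M)x_a\big]+\big[\operatorname{tr}(M-f(M))-w_b^t(M-f(M))w_b\big]\\&=\operatorname{tr}Q+w_b^tf(M)w_b-x_a^tf(M)x_a.\end{aligned}$$

Since $\|f(M)\|\le2k^3$, replacing $x_a$ by $w_a$ changes the last term by at most $4k^3n|x_a-w_a|_2$. By (6), the average of this error over $a$ is $O(nk^{-1/2})$. Averaging over $a$ and $b$ therefore gives

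$$\Phi(M)/n\ge-\ell(W^tf(M)W)-O(k^{-1/2}),$$

and (14) completes the proof. □

Since $k=\Theta(\ln^2n)$, Propositions 3.2(iii) and 3.3 give $g_{\rm sp}\ge(1-O(1/\ln n))g_{\rm sdp}$ and $g_{\rm sp}\ge(T^2-O(1))g$. The matrix $Q$ is not diagonal, since $g_{\rm sp}(Q)>0$. This proves the first part of Theorem 1.1.

### 3.3. A matching upper bound

For the second part we use the truncated Gaussian rounding of Charikar and Wirth (2004), keeping track of the leading constant.

**Proposition 3.4.** *For large $n$, every symmetric matrix of order $n$ satisfies $g_{\rm sdp}\le(\ln n+4\ln\ln n+O(1))\,g$.*

**Proof.** We may assume that $Q$ has zero diagonal. By semidefinite duality there are an optimal $X$ and a matrix $\Sigma=Q+Diag(u)\succeq0$ with $\Sigma X=0$ and $\sum_vu_v=g_{\rm sdp}$. In particular $u\ge0$.

Put $L=\ln n$ and $r=(L+4\ln L)^{1/2}$. Let $\gamma$ be a centered Gaussian vector with covariance $X$. Let $y$ be its entrywise truncation to $[-r,r]$, and let $z=\gamma-y$. Since $\Sigma\gamma=0$ almost surely,

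$$r^2g\ge-y^tQy=\sum_vu_vy_v^2-z^t\Sigma z.$$

Both $\Pr(z_v\ne0)$ and $\mathbb Ez_v^2$ are at most $e^{-r^2/2}=n^{-1/2}L^{-2}$. So the event $\mathcal A$ that $z$ has at most $\sqrt n$ nonzero entries has probability at least $1-L^{-2}$. On $\mathcal A$,

$$z^t\Sigma z\le\Big(\sum_v\sqrt{u_v}\,|z_v|\Big)^2\le\sqrt n\sum_vu_vz_v^2.$$

The Cauchy–Schwarz inequality and $\mathbb E\gamma_v^4=3$ give $\mathbb E[y_v^21_{\mathcal A}]\ge1-\sqrt6/L$. Multiplying the first display by $1_{\mathcal A}$ and taking expectations, we get $r^2g\ge(1-\sqrt6/L-L^{-2})\,g_{\rm sdp}$. □

## 4. Application to the maximum cut problem

Let $Q$ be the matrix (7). Its entries are at least $-3km/n=-3/m$. Put $c=n^{22}$, $N=cn$ and $\kappa=3N/m$. Let $J=\mathbf 1\mathbf 1^t/N$, of order $N$, and define

$$\widehat Q=I_c\otimes Q+\kappa J.$$

All entries of $\widehat Q$ are nonnegative, so deleting its diagonal gives a weighted adjacency matrix. We have $g(\kappa J)\le g_{\rm sdp}(\kappa J)\le\kappa$. Subadditivity and Proposition 3.2(iii) then give

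$$g(\widehat Q)\le(1+o(1))N/\ln n,\qquad g_{\rm sdp}(\widehat Q)\le(1+o(1))N.$$

Since $\ln N=23\ln n$, Theorem 1.2 follows, after padding, from the next statement.

**Proposition 4.1.** *We have $g_{\rm sp}(\widehat Q)\ge(1-o(1))N$.*

**Proof.** Let $\widehat M=\widehat Q+D$. As before, assume that $\Phi(\widehat M)\le N$ and that the diagonal of $D$ has median $0$. Write $\widehat M=M+\kappa J$, where $M=M_1\oplus\dots\oplus M_c$ and each $M_j$ is a diagonal perturbation of $Q$.

Apply Proposition 2.2 to $\widehat Q/m$ and $D/m$, with $P=J$, $\nu=1$ and $\Lambda=\kappa/m\ge c$. The vector $\phi_\eta$ associated with $D$ is the vector $\phi_{\eta/m}$ associated with $D/m$. Hence, for $\eta\ge n^5$ and $w\in[-1,1]^N$ of mean zero,

$$|\langle\phi_\eta,w\rangle|^2=O(c^{-1/2}+m/\eta)=O(n^{-4}).$$

Taking for $w$ the real and the imaginary part of $\phi-\mu\mathbf 1$ gives $\operatorname{Var}\phi=O(n^{-2})$. By Proposition 2.3, only a fraction $O(n^{-2})$ of the indices have $|D_{vv}|>n^5$. Now fix $\eta=2n^5$. All but a fraction $O(1/n)$ of the $M_j$ have their spectrum in $[-\eta,\eta]$. By Propositions 2.1 and 3.3,

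$$\sum_j\int_{-\eta}^\eta g(P_{>\lambda}(M_j))\,d\lambda\ge(1-o(1))N.\tag{15}$$

It remains to control the effect of $\kappa J$. Let $\varepsilon(\lambda)=\|P_{>\lambda}(\widehat M)-P_{>\lambda}(M)\|_F$. Pass to the $c$ diagonal blocks and use $g(K)\le2n\|K\|$ on each of them. This gives

$$g(P_{>\lambda}(\widehat M))\ge\sum_jg(P_{>\lambda}(M_j))-2n\sqrt c\,\varepsilon(\lambda).\tag{16}$$

The resolvents of $\widehat M$ and $M$ at $is$ differ by a matrix of rank one and of norm at most $\min(2/s,\kappa/s^2)$. By (3),

$$\|h_\eta(\widehat M)-h_\eta(M)\|_F=O(\eta\ln n).$$

Let $(\hat\lambda_a,\hat v_a)$ and $(\lambda_b,v_b)$ be orthonormal eigenpairs of $\widehat M$ and $M$, and put $q_{ab}=(\hat v_a^tv_b)^2$. Then $\sum q_{ab}=N$, and every real function $f$ satisfies

$$\|f(\widehat M)-f(M)\|_F^2=\sum_{a,b}q_{ab}\big(f(\hat\lambda_a)-f(\lambda_b)\big)^2.$$

Apply this to the indicator of $(\lambda,\infty)$. Since $h_\eta'\ge1/2$ on $[-\eta,\eta]$,

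$$\int_{-\eta}^\eta\varepsilon(\lambda)^2d\lambda\le2\sum_{a,b}q_{ab}|h_\eta(\hat\lambda_a)-h_\eta(\lambda_b)|\le2\sqrt N\,\|h_\eta(\widehat M)-h_\eta(M)\|_F.$$

By the Cauchy–Schwarz inequality, the integral over $[-\eta,\eta]$ of the error term in (16) is

$$O\big(n\sqrt c\,\eta N^{1/4}\sqrt{\ln n}\big)=O\big(n^{22.75}\sqrt{\ln n}\big)=o(N).$$

With (15) and Proposition 2.1, this gives $\Phi(\widehat M)\ge(1-o(1))N$, uniformly in $D$. □

## 5. Bipartite and concave instances

We now show what large perturbations can achieve on other instances. Write $Q_U$ for the principal submatrix on an index set $U$.

**Proposition 5.1.** *Let $(U,V)$ be a partition of the indices, and let $Q^\times=Q-(Q_U\oplus Q_V)$. Then*

$$g_{\rm sp}(Q)\le g_{\rm sp}(Q_U)+g_{\rm sp}(Q_V)+g(Q^\times).$$

**Proof.** Fix $M=Q+D$ and $r>\|M\|$. Let $I_V$ be the coordinate projection on $V$, put $M(s)=M+sI_V$, and let $s\to\infty$. Implied constants may depend on $M$ in this proof. The spectrum of $M(s)$ lies in $(-r,r)\cup(s-r,s+r)$.

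For $r\le\lambda\le s-r$, first-order perturbation of $I_V+M/s$ gives

$$P_{>\lambda}(M(s))=I_V+Q^\times/s+O(s^{-2}).$$

So this interval contributes $g(Q^\times)+o(1)$ to the integral in Proposition 2.1.

By the Schur complement formula, $(M(s)-iI)^{-1}\to(M_U-iI)^{-1}\oplus0$. Hence $P_{>\lambda}(M(s))\to P_{>\lambda}(M_U)\oplus I$ for every $\lambda\in[-r,r]$ that is not an eigenvalue of $M_U$. By dominated convergence, $[-r,r]$ contributes $\Phi(M_U)+o(1)$. In the same way, $[s-r,s+r]$ contributes $\Phi(M_V)+o(1)$. Taking the infimum over $D$ proves the claim. □

**Proof of Theorem 1.3.** (i) Apply Proposition 5.1 to the bipartition. The matrices $Q_U$ and $Q_V$ are diagonal, so $g_{\rm sp}(Q)\le g(Q^\times)=g(Q)$.

(ii) Assume $Q\ne0$ and write $Q_{uv}=-a_u^ta_v$. Put $\omega=|Z^*|^{1/2}$ and $\tau=|\operatorname{tr}Q|^{1/2}\le\omega$. For an index set $U$, let

$$\omega(U)=|Z^*(Q_U)|^{1/2}=\max_{\|b\|\le1}\sum_{v\in U}|a_v^tb|.$$

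Let $U$ contain each index independently with probability $q$. We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). The latter implies that, for a bounded set $\mathcal Y\subset\mathbb R^n$ and independent uniform signs $\epsilon_v$,

$$\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_v\epsilon_v|y_v|\Big|^2\le4\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_v\epsilon_vy_v\Big|^2.$$

Each of the two steps costs a factor $2$ in $L^2$, so

$$\big(\mathbb E\,\omega(U)^2\big)^{1/2}\le q\omega+4\Big(\mathbb E\Big\|\sum_{v\in U}\epsilon_va_v\Big\|^2\Big)^{1/2}=q\omega+4\sqrt q\,\tau.$$

Split the indices in two by independent fair coins, and repeat within each part, for $r=\lceil2\log_2(\omega/\tau)\rceil\le2\omega/\tau$ rounds. In Proposition 5.1, a split into $U$ and $V$ costs at most $2\omega(U)\omega(V)\le\omega(U)^2+\omega(V)^2$. On each final part use Nesterov's (1998) inequality $|Z_{\rm sdp}(Q_U)|\le\frac\pi2\omega(U)^2$. Taking expectations,

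$$|Z_{\rm sp}|\le\sum_{j=1}^r(2^{-j/2}\omega+4\tau)^2+\frac\pi2(2^{-r/2}\omega+4\tau)^2\le\omega^2+20\omega\tau+16r\tau^2+40\tau^2.$$

This is at most $\omega^2+100\omega\tau$, which is the first inequality.

For the second we use the $s$-linear rounding of Feige and Langberg (2006). Put $\rho=\tau^2/|Z_{\rm sdp}|\le1$ and $s=\rho/2$. Let $\gamma$ be a centered Gaussian vector whose covariance is an optimal semidefinite solution. Let $y_v$ be $\gamma_v/s$ truncated to $[-1,1]$, and choose independent signs $x_v$ with means $y_v$. Then

$$\alpha:=\mathbb E\gamma_vy_v=\frac{\Pr(|\gamma_v|\le s)}s\ge\sqrt{\frac2\pi}\Big(1-\frac{s^2}6\Big),\qquad\beta:=1-\mathbb Ey_v^2\ge0.3s.$$

The vector $y-\alpha\gamma$ is uncorrelated with $\gamma$, and $-Q\succeq0$. Therefore

$$\omega^2\ge\mathbb E[-x^tQx]\ge\alpha^2|Z_{\rm sdp}|+\beta\tau^2\ge(2/\pi+0.09\rho^2)\,|Z_{\rm sdp}|.$$

If $\rho\ge10^{-5}$, this gives $|Z_{\rm sp}|\le|Z_{\rm sdp}|\le(\pi/2-10^{-11})\,\omega^2$. Otherwise $\tau\le0.004\,\omega$, and the first inequality gives $|Z_{\rm sp}|\le1.4\,\omega^2$. □

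## 6. Conclusion

Optimizing the diagonal makes the spectral bound exact on bipartite instances, in the sense of a supremum that need not be attained. It also gives a worst-case ratio below that of the semidefinite relaxation on concave instances. For general instances, however, exact distances and a free choice of the diagonal leave the worst-case ratio at $(1+o(1))\ln n$.

Three constants are not determined here. They are the leading constant for the surplus of a cut, which lies between $1/23$ and $1$, the worst-case ratio for the cut value itself, and the exact ratio for concave instances.
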